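\documentclass[a4paper,11pt]{article}

\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}

\begin{document}

\title{A One-Step Proof of Mean-Square Convergence for\\
the Ishii--Tempo PageRank Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the distributed PageRank algorithm of Ishii and Tempo, a page is drawn
uniformly and independently at each time and exchanges values with its
neighbors. Their main theorem states that, for a stochastic link matrix and any
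initial probability vector, the time average of the values converges to the
PageRank vector in the mean-square sense. We give a short, self-contained proof
based on the expected change of one quadratic function over one step. The
correlations between different times cancel in this computation, so that no
products of random matrices, ergodicity coefficients, or eigenvalue arguments
are needed. The resulting error bound is less than half of the original one.
The same computation proves their convergence theorems for simultaneous updates
and for update termination.
\end{abstract}

\section{Introduction}
\label{sec:intro}

PageRank measures the importance of web pages through the links among them
\cite{BriPag:98,LanMey:06}. Since the web is very large, it is attractive to let
the pages share the work of computing it. Ishii and Tempo \cite{IshTem:10}
proposed a scheme in which one randomly chosen page at a time communicates with
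its neighbors. The state of this scheme generally keeps oscillating. Their main
theorem asserts that its time average nevertheless converges to the PageRank
vector in the mean-square sense.

Several proofs of this fact are available. In \cite{IshTem:10}, the squared error
is expanded into a double sum of correlations. Each term is written through a
product of random matrices, and its geometric decay is established by the
coefficient of ergodicity; the limit is identified by the Perron theorem. It is
also pointed out there that the general results of \cite{Cogburn:86} apply. The
correlation argument is adapted to opinion dynamics in \cite{FraRavTem:13}.
Another line of work establishes almost sure convergence, from which the
mean-square statement follows by boundedness. Zhao, Chen, and Fang
\cite{ZhaCheFan:13} use stochastic approximation with expanding truncations and a
decomposition of the noise into independent subsequences. Ravazzi, Frasca, Tempo,
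and Ishii \cite{RavFraTem:15} prove an ergodic theorem for random affine systems,
which involves the invariant distribution of the state.

In this paper, we give a proof that examines a single step of the scheme. It has
three features. First, it does not estimate how fast the state forgets its past.
We add a correction to the squared sum of the errors so that the correlation
between the past and the present cancels exactly. Second, it uses only a
geometric series and elementary conditional expectations. Third, nothing is lost
in strength. Under the assumptions of \cite{IshTem:10}, we bound the mean-square
error at time $k$ by
\[
  \frac{4}{\hat{m}(k+1)}
  \qquad\text{in place of}\qquad
  \frac{4(2+\hat{m})}{\hat{m}(k+1)},
\]
where $\hat{m}\in(0,1)$ is the parameter of the scheme.

The general ideas behind the argument are classical: the Poisson equation for
Markov chains \cite{GlyMey:96} and perturbed Lyapunov functions
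\cite{KusYin:03}. Our contribution is to combine them with the observation that,
for this scheme, the Poisson equation has an explicit solution whose values are
probability vectors. This solution is the personalized PageRank of the current
state.

The paper is organized as follows. Section~\ref{sec:pagerank} recalls the
PageRank problem, and Section~\ref{sec:dist} proves the main theorem. The
argument is applied to simultaneous updates in Section~\ref{sec:simul} and to
update termination in Section~\ref{sec:term}. Its relation to earlier methods is
discussed in Section~\ref{sec:disc}, and Section~\ref{sec:concl} concludes. None
of the cited results is used in the proofs.

\medskip
\noindent
{\it Notation}:~~A probability vector has nonnegative entries with sum 1, and a
square matrix is stochastic if its columns are probability vectors. We write
$\one$ for a vector of ones and $I$ for the identity matrix. The Euclidean norm
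is $\norm{\cdot}$. The symbol $\norm{\cdot}_1$ denotes the $\ell_1$ norm of a
vector and the induced norm of a matrix, that is, its largest absolute column
sum.

\section{The PageRank problem}
\label{sec:pagerank}

Let $\Vcal:=\{1,\ldots,n\}$, $n\geq 2$, be the set of pages. The link matrix
$A=(a_{ij})$ has $a_{ij}=1/n_j$ if page $j$ links to page $i$ and $a_{ij}=0$
otherwise, where $n_j$ counts the links leaving page $j$. As in
\cite{IshTem:10}, pages without outgoing links are given artificial ones. We
need only the following consequence.

\begin{assumption}\label{ass:A}
The matrix $A\in\R^{n\times n}$ is stochastic.
\end{assumption}

This assumption is in force throughout, and a parameter $m\in(0,1)$ is fixed.

\begin{definition}
The PageRank vector $x^*$ is the probability vector fixed by
$(1-m)A+\frac{m}{n}\one\one^T$, that is, the one satisfying
\begin{equation}
  x^* = (1-m)Ax^* + \frac{m}{n}\one.
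  \label{eqn:pr}
\end{equation}
\end{definition}

To solve this equation, we introduce the personalized PageRank matrix
\cite{JehWid:03,AndChuLan:06}
\begin{equation}
  P := m\sum_{r=0}^{\infty}(1-m)^r A^r = m\bigl[I-(1-m)A\bigr]^{-1}.
  \label{eqn:P}
\end{equation}
It is stochastic, being a weighted average of stochastic matrices. Hence the
unique solution $\frac{1}{n}P\one$ of \eqref{eqn:pr} is indeed a probability
vector. We record this fact together with a rearrangement of $P[I-(1-m)A]=mI$:
\begin{equation}
  x^* = \frac{1}{n}P\one,\qquad (1-m)P(A-I) = m(P-I).
  \label{eqn:Pid}
\end{equation}

\section{The distributed randomized scheme}
\label{sec:dist}

In this section, we describe the basic scheme of \cite[Section~3]{IshTem:10} and
prove its convergence.

Let $\theta(0),\theta(1),\ldots$ be independent and uniformly distributed on
$\Vcal$; page $\theta(k)$ initiates the update at time $k$. Starting from a
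probability vector $x(0)$, the state and its time average are
\begin{equation}
  x(k+1) = (1-\hat{m})A_{\theta(k)}x(k) + \frac{\hat{m}}{n}\one,\qquad
  y(k) := \frac{1}{k+1}\sum_{\ell=0}^{k}x(\ell).
  \label{eqn:scheme}
\end{equation}
The matrices $A_i$ are given below. The parameter is $\hat{m}:=2m/[n-m(n-2)]$,
which is the number in $(0,1)$ determined by
\begin{equation}
  \frac{\hat{m}}{1-\hat{m}} = q\,\frac{m}{1-m}
  \label{eqn:mhat}
\end{equation}
with $q:=2/n$. We denote by $E_k$ the conditional expectation given the random
choices made before time $k$. Note that these choices determine
$x(0),\ldots,x(k)$.

\subsection{The average of the distributed link matrices}

The matrix $A_i$ retains the links that enter or leave page $i$:
\[
  (A_i)_{j\ell} :=
  \begin{cases}
    a_{j\ell}   & \text{if $i\in\{j,\ell\}$},\\
    1-a_{i\ell} & \text{if $j=\ell\neq i$},\\
    0           & \text{otherwise}.
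  \end{cases}
\]
Each $A_i$ is stochastic, and thus each $x(k)$ is a probability vector. The next
identity is from \cite{IshTem:10}. It holds because a link has two ends.

\begin{lemma}\label{lem:ave}
We have $E[A_{\theta(k)}] = I+q(A-I)$.
\end{lemma}

\begin{proof}
For $j\neq\ell$, the entry $a_{j\ell}$ is retained when
$\theta(k)\in\{j,\ell\}$, which has probability $q$, and is replaced by 0
otherwise. So the two sides agree off the diagonal. They also agree on the
diagonal, since all their columns sum to 1.
\end{proof}

\subsection{Mean-square convergence of the time average}

We work with the error and with the personalized PageRank of the state,
\[
  e(k) := x(k)-x^*,\qquad u(k) := Px(k).
\]
The entries of $e(\ell)$ lie in $[-1,1]$, and $u(k)$ is a probability vector.
Therefore
\begin{equation}
  \abs{e(\ell)^T u(k)} \leq 1\quad\text{for all $k,\ell\geq 0$}.
  \label{eqn:bound}
\end{equation}
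The reason for introducing $u$ is that its expected step is a scalar multiple of
the error.

\begin{lemma}\label{lem:step}
We have $E_k[u(k+1)] = u(k)-\hat{m}\,e(k)$.
\end{lemma}

\begin{proof}
By \eqref{eqn:Pid} and \eqref{eqn:mhat}, $(1-\hat{m})qP(A-I)=\hat{m}(P-I)$. Since
$\theta(k)$ is independent of the earlier choices, \eqref{eqn:scheme} and
Lemma~\ref{lem:ave} give
\begin{align*}
  E_k[u(k+1)]
   &= (1-\hat{m})P\bigl[I+q(A-I)\bigr]x(k) + \frac{\hat{m}}{n}P\one\\
   &= (1-\hat{m})u(k) + \hat{m}\bigl(u(k)-x(k)\bigr) + \hat{m}x^*
    = u(k)-\hat{m}\,e(k). \qedhere
\end{align*}
\end{proof}

We can now prove the main theorem of \cite{IshTem:10}, together with its rate.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:A}, for every initial probability vector $x(0)$, the
scheme \eqref{eqn:scheme} satisfies
\begin{equation}
  E\bigl[\norm{y(k)-x^*}^2\bigr] \leq \frac{4}{\hat{m}(k+1)},\qquad k\geq 0.
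  \label{eqn:rate}
\end{equation}
In particular, $y(k)$ converges to $x^*$ in the mean-square sense.
\end{theorem}

\begin{proof}
Let $s(k):=\sum_{\ell=0}^{k-1}e(\ell)$, with $s(0)=0$, and let
\begin{equation}
  V(k) := \hat{m}\norm{s(k)}^2 + 2s(k)^T u(k).
  \label{eqn:V}
\end{equation}
Write $s,e,u$ for the values at time $k$. The vector $s(k+1)=s+e$ is determined
by the choices made before time $k$. Thus, by Lemma~\ref{lem:step},
\begin{equation}
\begin{split}
  E_k[V(k+1)]
   &= \hat{m}\norm{s+e}^2 + 2(s+e)^T(u-\hat{m}e)\\
   &= V(k) + 2e^T u - \hat{m}\norm{e}^2.
\end{split}
\label{eqn:drift}
\end{equation}
By \eqref{eqn:bound}, this is at most $V(k)+2$. As $V(0)=0$, we get
$E[V(k)]\leq 2k$. Again by \eqref{eqn:bound}, $\abs{s(k)^Tu(k)}\leq k$, and hence
$\hat{m}E[\norm{s(k)}^2]\leq 4k$. Since $y(k)-x^*=s(k+1)/(k+1)$, the bound
\eqref{eqn:rate} follows.
\end{proof}

We add two remarks. First, the choice of $V$ can be explained as follows. In one
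step, $\hat{m}\norm{s}^2$ grows by $2\hat{m}s^Te+\hat{m}\norm{e}^2$. The first
term contains the correlations of the present error with all past errors, and
estimating these is the main work in \cite{IshTem:10}. The correction $2s^Tu$
contributes $-2\hat{m}s^Te$ in the mean and so removes this term.

Second, $1/\hat{m}=1+n(1-m)/(2m)$. Thus \eqref{eqn:rate} has the order $1/k$ and
the linear dependence on $n$ found in \cite[Appendix~A.2]{IshTem:10}, and it is
smaller than the bound there by the factor $2+\hat{m}$.

\section{Extension to simultaneous updates}
\label{sec:simul}

In \cite[Section~5]{IshTem:10}, several pages may initiate updates at once. Let
$\alpha\in(0,1]$, and let $\eta_i(k)\in\{0,1\}$, $i\in\Vcal$, $k\geq 0$, be
independent variables, each equal to 1 with probability $\alpha$. With
$\eta(k):=(\eta_1(k),\ldots,\eta_n(k))$, the scheme is
\begin{equation}
  x(k+1) = (1-\hat{m})A_{\eta(k)}x(k) + \frac{\hat{m}}{n}\one,\qquad
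  \hat{m} := \frac{m[1-(1-\alpha)^2]}{1-m(1-\alpha)^2},
  \label{eqn:simul}
\end{equation}
where, for $p\in\{0,1\}^n$, the stochastic matrix $A_p$ is given by
\[
  (A_p)_{ij} :=
  \begin{cases}
    a_{ij}                    & \text{if $p_i=1$ or $p_j=1$},\\
    1-\sum_{h:\,p_h=1}a_{hj}  & \text{if $i=j$ and $p_j=0$},\\
    0                         & \text{otherwise}.
  \end{cases}
\]
The time average $y(k)$ is defined as before.

\begin{theorem}\label{thm:simul}
Under Assumption~\ref{ass:A}, for every $\alpha\in(0,1]$ and every initial
probability vector $x(0)$, the scheme \eqref{eqn:simul} satisfies the bound
\eqref{eqn:rate} with $\hat{m}$ as in \eqref{eqn:simul}.
\end{theorem}

\begin{proof}
An off-diagonal entry $a_{ij}$ is retained unless $\eta_i(k)=\eta_j(k)=0$, that
is, with probability $q:=1-(1-\alpha)^2$. Comparing column sums as in
Lemma~\ref{lem:ave}, we obtain $E[A_{\eta(k)}]=I+q(A-I)$. Moreover, the parameter
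$\hat{m}=mq/(1-m+mq)$ satisfies \eqref{eqn:mhat}. The proofs of
Lemma~\ref{lem:step} and Theorem~\ref{thm:main} now apply with $\eta$ in place of
$\theta$.
\end{proof}

Here the bound does not depend on $n$. The first two sentences of the proof
replace the binomial enumeration of update patterns by which the average matrix
is found in \cite{IshTem:10}.

\section{Extension to update termination}
\label{sec:term}

In \cite[Section~6]{IshTem:10}, pages whose time averages have settled stop
updating. Run \eqref{eqn:simul} from a probability vector until a time $k_0$, and
fix the sample path $\eta(0),\ldots,\eta(k_0-1)$. Expectations in this section
are over the later choices. Let $\Ccal\subset\Vcal$ be the set of pages that stop
at time $k_0$, and let $\Ncal:=\Vcal\setminus\Ccal$. The rule that selects
$\Ccal$ from the fixed path plays no role.

The pages in $\Ccal$ hold the values $y_{\Ccal}(k_0)$, while the others follow
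\begin{equation}
  x_{\Ncal}(k+1) = B(k)x_{\Ncal}(k)+b(k),\qquad k\geq k_0,
  \label{eqn:term}
\end{equation}
where, with subscripts indicating blocks,
\[
  B(k) := (1-\hat{m})A_{\eta(k),\Ncal\Ncal},\qquad
  b(k) := (1-\hat{m})A_{\eta(k),\Ncal\Ccal}\,y_{\Ccal}(k_0)
          + \frac{\hat{m}}{n}\one.
\]
These are nonnegative and satisfy $\norm{B(k)}_1\leq 1-\hat{m}$ and
$\norm{b(k)}_1\leq 1$. The same is then true of their means $\overline{B}$ and
$\overline{b}$. Hence the average system has the unique equilibrium
$\widetilde{x}_{\Ncal}:=(I-\overline{B})^{-1}\overline{b}$. The time average
$y_{\Ncal}(k)$ is still taken over the times $0,\ldots,k$.

\begin{theorem}\label{thm:term}
Under Assumption~\ref{ass:A}, for every fixed sample path before time $k_0$ and
every set $\Ccal$, the scheme \eqref{eqn:term} satisfies
$E\bigl[\norm{y_{\Ncal}(k)-\widetilde{x}_{\Ncal}}^2\bigr]=O(1/k)$ as
$k\rightarrow\infty$.
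\end{theorem}

\begin{proof}
The role of $P$ is taken by
$Q:=\hat{m}\sum_{r\geq 0}\overline{B}^{\,r}=\hat{m}(I-\overline{B})^{-1}$. This
matrix is nonnegative, with $\norm{Q}_1\leq 1$, $Q\overline{B}=Q-\hat{m}I$, and
$Q\overline{b}=\hat{m}\widetilde{x}_{\Ncal}$. Setting
$e(k):=x_{\Ncal}(k)-\widetilde{x}_{\Ncal}$ and $u(k):=Qx_{\Ncal}(k)$, we obtain
\[
  E_k[u(k+1)] = Q\overline{B}x_{\Ncal}(k)+Q\overline{b}
              = u(k)-\hat{m}\,e(k),\qquad k\geq k_0.
\]
So, with $s$ and $V$ defined as in the proof of Theorem~\ref{thm:main}, the
identity \eqref{eqn:drift} holds for $k\geq k_0$.

The vector $\widetilde{x}_{\Ncal}=Q\overline{b}/\hat{m}$ is nonnegative with
$\ell_1$ norm at most $1/\hat{m}$. So is every $x_{\Ncal}(k)$: for $k\leq k_0$ it
is part of a probability vector, and \eqref{eqn:term} preserves the bound because
$(1-\hat{m})/\hat{m}+1=1/\hat{m}$. Thus \eqref{eqn:bound} holds with
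$1/\hat{m}^2$ in place of 1. As before, we conclude that
\[
  \hat{m}E\bigl[\norm{s(k)}^2\bigr] \leq V(k_0)+\frac{4k}{\hat{m}^2},
  \qquad k\geq k_0,
\]
where $V(k_0)$ is a constant. It remains to note that
$y_{\Ncal}(k)-\widetilde{x}_{\Ncal}=s(k+1)/(k+1)$.
\end{proof}

\section{Discussion on related methods}
\label{sec:disc}

In this section, we indicate where the ingredients of the proof come from and
how it relates to the other convergence results.

In the language of Markov chains, Lemma~\ref{lem:step} says that
$x\mapsto Px/\hat{m}$ solves the Poisson equation for $x\mapsto x-x^*$; see,
e.g., \cite{GlyMey:96}. A solution of this equation, defined by a series, is used
in \cite{XinHeFan:21} to obtain concentration bounds for gossip opinion dynamics.
Similarly, in the analysis of averaged stochastic approximation
\cite{PolJud:92,MouLiWai:20}, the averaged error is represented through the
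inverse of the mean matrix and a martingale. The matrix $P$ itself underlies the
invariant of the deterministic push algorithm \cite{AndChuLan:06}.

In our setting, the martingale is $u(k)+\hat{m}s(k)$. Bounding its increments by
a constant also yields convergence, but with $1/\hat{m}^2$ in place of
$1/\hat{m}$. For the basic scheme, that bound is quadratic in $n$ and so falls
short of the rate in \cite{IshTem:10}. The function \eqref{eqn:V} avoids this
loss because it is affine in $u$, so that the variance of the increments never
enters. Adding such a correction is the perturbed Lyapunov function technique
\cite{KusYin:03}, and the resulting estimate is a vector analogue of the energy
inequality for bounded potentials \cite{Garsia:73}.

The proof of \eqref{eqn:rate} uses only three properties of the scheme: the
initial state is a probability vector, the random matrices are stochastic with
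conditional mean $I+q(A-I)$ for a constant $q\in(0,1]$, and $\hat{m}$ satisfies
\eqref{eqn:mhat}. In particular, self-loops are allowed, whereas the computation
of the average matrix in \cite{IshTem:10} uses $a_{ii}=0$. The edge-based
PageRank scheme of \cite{RavFraTem:15} is covered as well, with $1/q$ equal to
the number of links.

Finally, the almost sure convergence established in
\cite{ZhaCheFan:13,RavFraTem:15} for these PageRank schemes follows from
\eqref{eqn:rate} by the standard subsequence argument. The sum
$\sum_j\norm{y(j^2)-x^*}^2$ has finite mean, so $y(j^2)\rightarrow x^*$ with
probability one. For $j\geq 1$ and $j^2\leq k<(j+1)^2$, we have
$\norm{y(k)-y(j^2)}_1\leq 2(k-j^2)/(k+1)\leq 4/j$, and hence the whole sequence
converges.

\section{Conclusion}
\label{sec:concl}

We have derived the three mean-square convergence theorems of Ishii and Tempo
from the one-step identity \eqref{eqn:drift}. The personalized PageRank of the
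state moves, in the mean, by a fixed multiple of the error, and this allows the
correlations in the time average to be cancelled. For the basic scheme and the
scheme with simultaneous updates, the argument also reduces the original error
bound by a factor greater than two.

\end{document}
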